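\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fh}{\mathfrak{h}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\SL}{SL}

\begin{document}
\begin{frontmatter}

\title{Cyclic linear modules: Optimal block shear factorizations for volume-preserving neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear module of a VPNet is a product of block shears whose blocks may vary from factor to factor. We ask which block sizes allow such a module to approximate every matrix in $\SL_D(\R)$. The sizes must form a Schur root of the subspace quiver. Conversely, for every Schur root it suffices to place the blocks cyclically, apart from one explicit family in which the cyclic module fails for a quaternionic reason. As a consequence, the least number of shears of block size $k$ is the parameter-counting bound $\lceil (D^2-1)/(k(D-k))\rceil$, except for the customary half split $D=2k\geq4$, where it is five.
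\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
Many structure-preserving networks are compositions of shears, which modify some coordinates by a function of the others. Examples are NICE \cite{nice}, SympNets \cite{sympnets} and the VPNets of Zhu, Zhu, Zhang, Tang and Liu \cite{vpnets}. In a VPNet even the linear layers are products of shears, so that they have determinant one for all values of the weights. These \emph{linear modules} have an unusual freedom: each factor may choose the size and the position of the block that it modifies. The analysis in \cite{vpnets} uses only blocks of size one, and shows that $4(D-1)$ factors approximate every matrix in $\SL_D(\R)$. We ask what the general definition can do. \emph{Given block sizes $k_1,\dots,k_M$, can the blocks be placed so that the module approximates every linear volume-preserving map?}

Earlier results concern mainly very small blocks and blocks of about half the dimension. Hao and Shi \cite{haoshi} showed that, up to a permutation, $D+1$ single-row shears suffice. A block version, in which a diagonal block is left over, is given in \cite{shehao}. For one fixed partition into halves, Koehler, Mehta and Risteski \cite{kmr} proved that a bounded number of affine couplings suffices but four do not, although four have enough parameters. Urschel \cite{urschel} proved that six shears represent every matrix exactly in this setting, and that six is optimal. Recently, Braverman, Jain and Newman \cite[Lemma 5.4]{bjn} factored a generic matrix rationally into four shears with blocks of about half size. Thus counting parameters sometimes gives the right answer and sometimes does not. To our knowledge, no criterion for general block sizes was known.

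We obtain a criterion by attaching a system of $M$ subspaces to each choice of weights. The contributions are the following.
\begin{itemize}
\item For arbitrary block sizes, we compute the largest possible dimension of the set of represented matrices. It is attained by placing the blocks cyclically, and it is full exactly for the Schur roots of the subspace quiver.
\item We determine all cyclic modules that are dense in $\SL_D(\R)$. Full dimension is sufficient except in one family, which begins in dimension six. When a module of full dimension has exactly $D^2-1$ weights, a generic matrix determines them uniquely.
\item We find the least number of factors for every dimension and every common block size. The half split is the only one that needs more factors than the parameter count predicts.
\end{itemize}

Several tools are borrowed. The symmetry group in Lemma~\ref{lem:sym} is a zip group in the sense of \cite{zip}, and Lemma~\ref{lem:hom} follows Katz's rigidity argument \cite{katz}. Lemma~\ref{lem:deo} is Deodhar's decomposition \cite{deodhar}, to whose strata we attach surfaces as in \cite{mellit}. The deformation in Lemma~\ref{lem:real} is modelled on twist deformations of surface group representations \cite{goldman}.

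Section~\ref{sec:arch} defines the modules, and Section~\ref{sec:results} states and proves the theorems. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} lists what remains open.

\section{Linear modules and the cyclic architecture}\label{sec:arch}
Coordinates are numbered $1,\dots,D$ and read modulo $D$. We write $1$ for the identity matrix and $T_{ab}(z)$ for the identity with the entry, or block, $z$ inserted at position $(a,b)$. For a nonempty proper subset $I$ of the coordinates, let
\begin{equation*}
L^I=\{1+N\ |\ N_{ab}=0\text{ unless }a\in I,\ b\notin I\}.
\end{equation*}
For $I=\{i,\dots,j-1\}$ this is the set $L^{i:j}$ of \cite{vpnets}. The bias of a linear module plays no role and is omitted.

\subsection{Cyclic modules}
\begin{definition}
The module with blocks $I_1,\dots,I_M$ represents the set $\cP=L^{I_M}\cdots L^{I_1}$. It is \emph{universal} if $\cP$ is dense in $\SL_D(\R)$. A \emph{factorization} of $A$ is a tuple $S=(S_1,\dots,S_M)$ with $S_m\in L^{I_m}$ and $A=S_M\cdots S_1$. We write $\cP_\CC$ when complex weights are allowed.
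\end{definition}

The integers attached to a module are listed in Table~\ref{tab:not}.

\begin{table}[htbp]
\centering
\begin{tabular}{l|l}
\toprule
$\mathbf k=(k_1,\dots,k_M)$ & The block sizes $k_m=|I_m|$.\\
$s_m$ and $K$ & $s_m=k_1+\dots+k_m$, with $s_0=0$ and $K=s_M$.\\
$p$ & The number of weights, $\sum_m k_m(D-k_m)$.\\
$q$ & $D^2-p$.\\
$r$ & $\gcd(D,K)$.\\
\bottomrule
\end{tabular}
\caption{Integers attached to a module.}\label{tab:not}
\end{table}

\begin{definition}
The \emph{cyclic module} with sizes $\mathbf k$ has the blocks $I_m=\{s_{m-1}+1,\dots,s_m\}$ modulo $D$.
\end{definition}

Each factor thus modifies the coordinates that have waited longest. If a block wraps around from $D$ to $1$, its complement is an interval, so the factor is the transpose of a factor allowed in \cite{vpnets}.

\subsection{Systems of subspaces}
A \emph{system} of type $(D;\mathbf k)$ is a tuple $\cV=(V_1,\dots,V_M)$ of subspaces of $\CC^D$ with $\dim V_m=k_m$. Put
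\begin{equation*}
\Hom(\cV,\cV')=\{\xi\in\CC^{D\times D}\ |\ \xi V_m\subset V'_m\text{ for all }m\},\qquad \eta(D;\mathbf k)=\min_{\cV}\dim\Hom(\cV,\cV).
\end{equation*}
The minimum is attained on a Zariski open set. The type is a \emph{Schur root} if $\eta(D;\mathbf k)=1$, that is, if only scalars preserve $M$ generic subspaces of these dimensions. This is the usual notion for the quiver with $M$ arrows pointing to one vertex, whose Tits form is $q$. It can be decided by the algorithm of \cite{dw}. We use two known facts.

\begin{proposition}\label{pro:quiver}
\begin{enumerate}[(i)]
\item \textup{(Kac \cite{kac}; see also \cite{kr}.)} If $2k_m\leq D$ for all $m$, $2D\leq K$ and $q<0$, then $(D;\mathbf k)$ is a Schur root.
\item \textup{(A case of \cite[Theorem 3.8]{schofield}.)} If $(2D;2\mathbf k)$ is a Schur root, then so is $(D;\mathbf k)$.
\end{enumerate}
\end{proposition}

\section{Approximation results of linear modules}\label{sec:results}
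The first theorem concerns the dimension of the semialgebraic set $\cP$.

\begin{theorem}[Dimension theorem]\label{thm:dim}
Every module with block sizes $\mathbf k$ satisfies $\dim\cP\leq D^2-\eta(D;\mathbf k)$, with equality for the cyclic module. In particular, a module can be universal only if $(D;\mathbf k)$ is a Schur root.
\end{theorem}

Over $\R$, full dimension does not imply density. We call $(D;\mathbf k)$ \emph{quaternionic} if
\begin{equation*}
D,k_1,\dots,k_M\text{ are all even},\qquad \gcd(D,K)=6,\qquad p=D^2+4 .
\end{equation*}

\begin{theorem}[Approximation theorem for cyclic modules]\label{thm:main}
The cyclic module is universal if and only if $(D;\mathbf k)$ is a Schur root and is not quaternionic. If $(D;\mathbf k)$ is a Schur root with $p=D^2-1$, then a generic matrix has exactly one factorization, and the weights are rational functions of the matrix.
\end{theorem}

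\begin{theorem}[Optimal number of factors]\label{thm:equal}
Let $1\leq k<D$. The least number of factors in a universal module whose blocks all have size $k$ is
\begin{equation*}
\left\lceil\frac{D^2-1}{k(D-k)}\right\rceil,
\end{equation*}
unless $D=2k\geq4$, in which case it is $5$. The cyclic module attains this number.
\end{theorem}

These results transfer to both architectures of \cite{vpnets}. By continuity, using one fixed universal module in all linear layers does not change the closure of the class of LA-VPNets. A sigmoid R-VPNet with blocks $I_1,\dots,I_M$ and free width approximates all maps $x\mapsto Ax$, $A\in\SL_D(\R)$, in the $C^1$ norm on a ball if and only if the linear module with these blocks is universal. Indeed, its Jacobian lies in $\cP$ at every point, and $4(\sigma(\varepsilon t)-\sigma(0))/\varepsilon\to t$ locally in $C^1$ for the sigmoid $\sigma$.

\subsection{Proofs}
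We first compute the rank of the product map. We then use symmetries to reduce a generic matrix to a normal form, and finally decide which real normal forms are represented.

\subsubsection*{The rank of the product map}
Let $E_m$ be the coordinate subspace of $I_m$. To a tuple $S$ of factors we attach the partial products $g_m=S_m\cdots S_1$, with $g_0=1$, and the system $\cV$ given by $V_m=g_{m-1}^{-1}E_m=g_m^{-1}E_m$. Primes refer to a second tuple $S'$.

\begin{lemma}\label{lem:rank}
For arbitrary blocks, the linear map
\begin{equation*}
\delta:(N_1,\dots,N_M)\mapsto\sum_m (g'_{m-1})^{-1}N_m\,g_{m-1},\qquad 1+N_m\in L^{I_m},
\end{equation*}
has rank $D^2-\dim\Hom(\cV',\cV)$. The product map $S\mapsto g_M$ has rank $D^2-\dim\Hom(\cV,\cV)$ at $S$.
\end{lemma}
\begin{proof}
A matrix $\xi$ is orthogonal to the image of $\delta$ under the trace form exactly when $g_{m-1}\xi(g'_{m-1})^{-1}$ preserves $E_m$ for every $m$. This says that $\xi V'_m\subset V_m$. For $S'=S$, the differential of the product map is $g_M\delta$, because $S_m^{-1}N_m=N_m$.
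\end{proof}

In all remaining lemmas the module is cyclic. Besides the usual order $<$ of the coordinates, we use the order $K+1<'K+2<'\dots<'K+D$. For an ordered pair $(a,b)$ of distinct coordinates, call the time $m$ \emph{positive} if $a\in I_m$ and $b\notin I_m$, and \emph{negative} if $b\in I_m$ and $a\notin I_m$. The sequence $1,2,\dots,K$ visits the residues $a$ and $b$ alternately. Therefore:
\begin{itemize}
\item[(A)] Positive and negative times alternate. If there are any, the first is positive exactly when $a<b$, and the last is positive exactly when $b<'a$.
\end{itemize}

\begin{lemma}\label{lem:generic}
The generic rank of the product map is $D^2-\eta(D;\mathbf k)$.
\end{lemma}
\begin{proof}
Consider the map $(G,S)\mapsto(GV_1,\dots,GV_M)$, with $G$ invertible, into the product of Grassmannians. At $G=S_1=\dots=S_M=1$, the $m$-th component of its differential is the $I_m^c\times I_m$ block of $\dot G-\sum_{l<m}\dot S_l$. Fix a position $(a,b)$. This entry is read at the negative times. Its initial value is free, and it can be changed freely at each positive time. By (A) the differential is onto. Hence the image contains an open set, and so it contains a system with $\dim\Hom(\cV,\cV)=\eta(D;\mathbf k)$. Now apply Lemma~\ref{lem:rank}.
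\end{proof}

\subsubsection*{Symmetries and normal forms}
Write $a\sim b$ if no block separates $a$ from $b$. The \emph{classes} of $\sim$ are obtained by cutting $\{1,\dots,D\}$ after each residue of $s_0,\dots,s_M$ modulo $D$. Since $0$ and $K$ are cuts, each class is an interval for both orders, and the two orders agree on it. Let $X^\circ$ be the block diagonal part of $X$ with respect to the classes.

Let $\cE$ be the set of pairs $(X,Y)$ such that $X$ is block upper triangular for $<$, $Y$ is block lower triangular for $<'$, and $X^\circ=Y^\circ$. The blocks here are the classes. Then $\cE$ is an algebra of dimension $D^2$, and $\det X=\det Y$ on $\cE$. We call $A$ and $YAX^{-1}$ \emph{equivalent} when $(X,Y)$ belongs to the group of units $\cE^\times$.

\begin{lemma}\label{lem:sym}
Over $\R$ or $\CC$, the factorizations of equivalent matrices are in bijection.
\end{lemma}
\begin{proof}
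It suffices to treat generators of $\cE^\times$. A pair $(X,X)$ with $X=X^\circ$ acts by conjugating all factors. Next let $T=T_{ab}(t)$ with $a<b$ and $a\not\sim b$, and let $m$ be the first time that separates $a$ and $b$. Then $T$ normalizes $L^{I_l}$ for $l<m$, and $T\in L^{I_m}$ by (A). The identity
\begin{equation*}
S_M\cdots S_1T=S_M\cdots S_{m+1}(S_mT)(T^{-1}S_{m-1}T)\cdots(T^{-1}S_1T)
\end{equation*}
gives the bijection. Left multiplication by $T_{ab}(t)$ with $b<'a$ and $a\not\sim b$ is absorbed in the same way at the last separating time.
\end{proof}

Now cut $\{1,\dots,D\}$ after every integer that is congruent to some $s_m$ modulo $r$. The pieces, called \emph{cells}, refine the classes. Let $\fh$ be the algebra of block diagonal matrices with respect to the cells, and let $\Pi$ be the permutation matrix of $a\mapsto a+K$. It permutes the cells, and each orbit has one cell in $\{1,\dots,r\}$.

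A \emph{normal form} is a matrix $A=\Pi C$ with $C\in\fh$ and $\det A=1$. Its \emph{holonomies} are the diagonal blocks of $A^{D/r}\in\fh$ at the cells in $\{1,\dots,r\}$. Two normal forms are conjugate under $\fh^\times$ exactly when corresponding holonomies are similar. The $r$ eigenvalues of the holonomies are the \emph{multipliers} of $A$, and their product is $\det\Pi=\pm1$. We call $A$ \emph{nonresonant} if no nonempty proper subfamily of its multipliers has product $\pm1$.

\begin{lemma}\label{lem:nf}
Let $C,C'\in\fh^\times$.
\begin{enumerate}[(i)]
\item If $(X,Y)\in\cE$ and $Y\Pi C-\Pi C'X\in\Pi\fh$, then $X=Y\in\fh$.
\item If $N$ is strictly block upper triangular with respect to the cells, then $\Pi C(1+N)$ is equivalent to $\Pi C$.
\item The map $\Theta(X,Y,A)=YAX^{-1}$, where $(X,Y)\in\cE^\times$ and $A$ is a normal form, is a submersion into $\SL_D$ with dense image, both over $\CC$ and over $\R$.
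\end{enumerate}
\end{lemma}
\begin{proof}
In this proof, blocks refer to cells. The operator $\theta(X)=\Pi^{-1}X^\circ\Pi$ either erases a block or shifts it by $-K$ along the diagonal. It preserves upper and lower triangularity, because the two orders agree on each class. Suppose that an entry joining $a<b$ survives $D/r$ applications of $\theta$. Then no translate of $[a,b)$ by a multiple of $K$ contains an $s_m$ modulo $D$, so $a$ and $b$ lie in one cell. Hence every off-diagonal block is eventually erased.

(i) Put $\hat Y=\Pi^{-1}Y\Pi$. Since $\hat YC-C'X\in\fh$, the nonzero off-diagonal blocks of $X$ and $\hat Y$ occupy the same positions. Let $\Sigma_+$ and $\Sigma_-$ be those above and below the diagonal. By the definition of $\cE$, the strictly upper part of $\hat Y$ is the image under $\theta$ of that of $X$. So $\Sigma_+=\theta\Sigma_+$, and $\Sigma_+$ is empty. The strictly lower part of $X$ is a part of $X^\circ=Y^\circ$. So $\theta$ maps $\Sigma_-$ into itself without erasing anything, and $\Sigma_-$ is empty too. Thus $X,Y\in\fh$ and $X=X^\circ=Y^\circ=Y$.

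(ii) The pair $(1+N,1+N^\circ)$ lies in $\cE^\times$ and replaces $N$ by $C^{-1}\theta(N)C$. Finitely many repetitions give $N=0$.

(iii) Drop the determinant condition for a moment. The differential of $\Theta$ at $(1,1,\Pi C)$ is $\dot Y\Pi C-\Pi C\dot X+\Pi\dot C$. Its domain has dimension $D^2+\dim\fh$, and its kernel has dimension $\dim\fh$ by (i). So it is onto. By equivariance, and since $\det\Theta=\det A$, the map $\Theta$ is a submersion into $\SL_D$. Its complex image therefore contains a nonempty Zariski open set, whose real points are dense in $\SL_D(\R)$.

Let $B$ be such a real point, equivalent over $\CC$ to $\Pi C$. Then $\Pi C$ and $\Pi\bar C$ are equivalent, and by (i) they are conjugate under $\fh^\times$. Each holonomy is thus similar to its complex conjugate, hence to a real matrix. So we may take $C$ real. The real linear system $Y\Pi C=BX$ on $\cE$ has a complex solution with $\det X\neq0$. It therefore has a real one.
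\end{proof}

\begin{lemma}\label{lem:hom}
Let $S,S'$ be complex factorizations of a nonresonant normal form $A$. Then
\begin{equation*}
\Hom(\cV,\cV')=\{\xi\in\fh\ |\ \xi S_m=S'_m\xi\text{ for all }m\},
\end{equation*}
and every nonzero element of this space is invertible. In particular, $\Hom(\cV,\cV)$ consists of scalars, and the product map into $\SL_D$ is a submersion at $S$. Moreover,
\begin{equation}\label{eq:katz}
r+q\leq\dim\Hom(\cV,\cV')+\dim\Hom(\cV',\cV).
\end{equation}
\end{lemma}
\begin{proof}
The inclusion $\supset$ is clear. Let $\xi\in\Hom(\cV,\cV')$ and put $\xi_m=g'_m\xi g_m^{-1}$. Both $\xi_{m-1}$ and $\xi_m=S'_m\xi_{m-1}S_m^{-1}$ preserve $E_m$, and they differ only in the $I_m\times I_m^c$ block. So the entry $(a,b)$ of $\xi_m$ changes only at positive times and vanishes at negative times. By (A), $(\xi_0,\xi_M)\in\cE$. Since $\xi_MA=A\xi_0$, Lemma~\ref{lem:nf}(i) gives $\xi_0=\xi_M\in\fh$. An entry joining different cells now vanishes at the start, at the end and at all negative times. By (A) it has at most one chance to change between two consecutive such zeros, so it always vanishes. The other entries never change. Thus $\xi_m=\xi$ for all $m$, which proves the equality.

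The kernel $W$ of $\xi$ is a direct sum of subspaces of the cells, and it is invariant under the unipotent matrices $S_m$. Hence $\det(A|_W)=1$. Up to sign, this determinant is the product of $(r/D)\dim W$ multipliers. So $W=0$ or $W=\CC^D$. For $S=S'$ we subtract an eigenvalue from $\xi$ and find that $\xi$ is scalar. Lemma~\ref{lem:rank} then gives the submersion.

The space of $\gamma\in\fh$ that commute with $A$ has dimension at least $r$. Send $\gamma$ to the tuple $N_m=(S'_m)^{-1}\gamma S_m-\gamma$. Then $1+N_m\in L^{I_m}$, and $\delta(N_1,\dots,N_M)$ telescopes to $A^{-1}\gamma A-\gamma=0$. This linear map has kernel $\Hom(\cV,\cV')$ and takes values in $\ker\delta$. By Lemma~\ref{lem:rank}, $\dim\ker\delta=\dim\Hom(\cV',\cV)-q$, and \eqref{eq:katz} follows.
\end{proof}

For a Schur root, $\cP_\CC$ contains a nonempty Zariski open subset of $\SL_D(\CC)$ by Lemma~\ref{lem:generic}. Nonresonant normal forms are dense among all normal forms. So Lemmas~\ref{lem:sym} and \ref{lem:nf}(iii) show that $\cP_\CC$ contains one of them. Taking $S=S'$ in \eqref{eq:katz}, we obtain
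\begin{equation}\label{eq:rq}
r\leq2-q\qquad\text{for every Schur root.}
\end{equation}

\subsubsection*{Constructing factorizations}
Subdivide the cells into intervals of length one or two, invariantly under $\Pi$. We call these intervals \emph{cables}, and their $\Pi$-orbits \emph{loops}. A matrix $\Pi C$, with $C$ block diagonal for the cables, has one holonomy for each loop, defined as before.

At time $m$, order the coordinates as $s_m+1,\dots,s_m+D$. From time $m-1$ to time $m$, the block $I_m$ moves from the front to the back. We carry this out by exchanging adjacent cables, so that each cable in $I_m$ passes each cable outside $I_m$ once. This gives orders $<_0,\dots,<_n$ of the cables, leading from $<$ to $<'$. If step $\nu$ exchanges $a<_{\nu-1}b$, write $T_\nu=T_{ab}$. Then $\cP$ is the set of products $T_n(z_n)\cdots T_1(z_1)$. We denote the partial products by $G_\nu$.

Let $P_\nu$ and $U_\nu$ be the groups of block upper triangular and block upper unitriangular matrices for $<_\nu$. Let $[x]$ be the block diagonal part of $x\in P_\nu$. We have $U_n=\Pi U_0\Pi^{-1}$, and every element of $U_{\nu-1}$ has the form $uT_\nu(y)$ with $u\in U_{\nu-1}\cap U_\nu$. Hence
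\begin{equation*}
\cQ:=U_nU_{n-1}\cdots U_0=U_n\cP .
\end{equation*}
Together with Lemmas~\ref{lem:sym} and \ref{lem:nf}(ii), this gives:
\begin{itemize}
\item[(B)] If $\Pi C\in\cQ$ with $C$ block diagonal for the cables, then $\cP$ contains a normal form $\Pi C'$ with $C'\in P_0$ and $[C']=C$. In each cell it has the same multipliers as $\Pi C$.
\end{itemize}

Let $\omega_{ab}(y)$ be the identity with the submatrix $\left(\begin{smallmatrix}0&y\\-y^{-1}&0\end{smallmatrix}\right)$ in rows and columns $a,b$. For a unit $y$ of any ring,
\begin{equation}\label{eq:omega}
T_{ab}(y)=T_{ba}(y^{-1})\,\omega_{ab}(y)\,T_{ba}(y^{-1}).
\end{equation}
For a monomial matrix, the \emph{partner} $\pi(a)$ of $a$ is the column of the nonzero entry in row $a$.

\begin{lemma}\label{lem:deo}
Let all cables have length one, so that $n=p$, and let $z\in\CC^p$. There are monomial matrices $w_\nu$ with $w_0=1$ and $G_\nu\in U_\nu w_\nu U_0$. With $T_\nu=T_{ab}$ and partners taken in $w_{\nu-1}$, each step is of one of three types.
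\begin{itemize}
\item Ascent: $\pi(a)<\pi(b)$ and $w_\nu=w_{\nu-1}$.
\item Descent: $\pi(a)>\pi(b)$, $w_\nu=w_{\nu-1}$, and $z_\nu$ is determined by $z_1,\dots,z_{\nu-1}$.
\item Switch: $\pi(a)>\pi(b)$ and $w_\nu=\omega_{ab}(y)w_{\nu-1}$ for some $y\neq0$.
\end{itemize}
If $G_p=\Pi B$ with $B\in P_0$, then $w_p=\Pi[B]$. If this matrix is nonresonant, then the pairs $\{a,b\}$ of the switches form a connected graph on $\{1,\dots,D\}$.
\end{lemma}
\begin{proof}
Write $G_{\nu-1}=uwu'$ with $w=w_{\nu-1}$. Then $G_\nu\in U_\nu T_{ab}(y)wU_0$ with $y=z_\nu+u_{ab}$. If $\pi(a)<\pi(b)$, then $w^{-1}T_{ab}(y)w\in U_0$, and we have an ascent. Otherwise $y=0$ gives a descent. For $y\neq0$ we use \eqref{eq:omega}, noting that $T_{ba}(\cdot)\in U_\nu$ and $w^{-1}T_{ba}(\cdot)w\in U_0$.

If $G_p=\Pi B$, then $\Pi^{-1}w_p\in U_0BU_0$ is both monomial and triangular, so it equals $[B]$. A connected component of the graph spans a subspace that every $\omega_{ab}(y)$ preserves with determinant one. The multipliers belonging to this component therefore have product $\pm1$.
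\end{proof}

\begin{lemma}\label{lem:surf}
Let $(D;\mathbf k)$ be a Schur root, and let all cables have length one. There are an integer $\rho\geq0$ with $2\rho+r-2\geq-q$ and signs $\epsilon_1,\dots,\epsilon_r$ with product $\det\Pi$ such that the following holds. Let $R$ be $\R$, $\R^{2\times2}$ or the quaternions $\HH$. Let $h_1,\dots,h_r$ be units of $R$ whose product is a product of $\rho$ commutators. Then the set $\cQ$, formed with entries in $R$, contains a matrix $\Pi C$, with $C$ diagonal, whose holonomies are conjugate to $\epsilon_1h_1,\dots,\epsilon_rh_r$.
\end{lemma}
\begin{proof}
The condition $G_p\in\Pi P_0$ consists of $\binom D2$ equations on $z\in\CC^p$. The solutions with nonresonant $w_p$ form a Zariski open subset of the solution set. This subset is nonempty, because a nonresonant normal form in $\cP_\CC$ can be conjugated into $\Pi P_0$ by $\fh^\times$. So it has dimension at least $p-\binom D2$, and some sequence of step types occurs on a subset of at least this dimension. Fix that sequence, and let $s$ be its number of switches.

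The number of pairs $a<_\nu b$ with $\pi(a)>\pi(b)$ rises by one at an ascent, falls by one at a descent, and is unchanged at a switch. It is zero at both ends. So there are $(p-s)/2$ descents, each of which determines a variable. Hence $(p-s)/2\leq\binom D2$, that is, $s\geq D-q$.

Let $\omega_1,\dots,\omega_s$ correspond to the switches. We claim that $\omega_s(y_s)\cdots\omega_1(y_1)\in\cQ$ for all units $y_j$ of $R$. Suppose that the product $w$ of the earlier switches lies in $U_{\nu-1}\cdots U_0$, and that step $\nu$ is a switch. By \eqref{eq:omega},
\begin{equation*}
\omega_{ab}(y)w=T_{ba}(-y^{-1})\cdot T_{ab}(y)w\cdot w^{-1}T_{ba}(-y^{-1})w\in U_\nu\cdots U_0 ,
\end{equation*}
and the claim follows by induction. The underlying permutation of the product is that of $\Pi$.

Number the edges of the switch graph $1,\dots,s$, and order the edges at each vertex cyclically by their numbers. This defines a connected oriented ribbon graph. Following an index repeatedly through $\omega_1,\dots,\omega_s$ amounts to leaving each vertex by the edge that follows the edge of arrival. So the $r$ cycles of $\Pi$ are the boundary circles. The genus $\rho$ satisfies $2\rho+r-2=s-D\geq-q$. Crossing edge $j$ contributes $y_j$ in one direction and $-y_j^{-1}$ in the other. Hence the holonomies are, up to fixed signs $\epsilon_i$, the boundary values of the representation of the fundamental group defined by the $y_j$. Every representation in $R^\times$ arises in this way. The standard presentation of the fundamental group of a surface now gives the statement. Taking all $y_j=1$ shows that $\prod_i\epsilon_i=\det\Pi$.
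\end{proof}

\subsubsection*{Real normal forms}
In the next three lemmas $(D;\mathbf k)$ is a Schur root.

\begin{lemma}\label{lem:real}
Let $A_*$ be a real normal form with distinct multipliers, at least one of which is real. Then $A_*\in\overline{\cP}$.
\end{lemma}
\begin{proof}
Choose the cables so that each cell has one cable of length one for each of its real multipliers, and one of length two for each conjugate pair. Call a loop \emph{thin} or \emph{thick} accordingly. There is at least one thin loop.

\emph{Step 1: a starting point.} Choose real numbers $\lambda_1,\dots,\lambda_r$ with product $\det\Pi$ that are constant on each cable. Since a thin loop exists, a generic such choice is nonresonant. By Lemma~\ref{lem:surf} with $R=\R$ and by (B), the set $\cP$ contains a normal form $\Pi C_0$ with these multipliers and with $C_0$ upper triangular. By Lemma~\ref{lem:hom} it is an interior point of $\cP$. A triangular $2\times2$ matrix with a double eigenvalue is a limit of matrices with the same determinant and no real eigenvalue. So we can perturb one diagonal block of $C_0$ in each thick loop. We obtain a real nonresonant normal form $A=\Pi B\in\cP$, with $B\in P_0$, such that no thick holonomy of $\Pi[B]$ has a real eigenvector. Fix a real factorization $A=T_n(z_n)\cdots T_1(z_1)$.

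\emph{Step 2: a graph of loops.} By the Bruhat decomposition, $G_\nu=v_\nu\sigma_\nu v'_\nu$ with real $v_\nu\in P_\nu$, real $v'_\nu\in P_0$ and a permutation $\sigma_\nu$. For cables $a,b$, the number $|a\cap\sigma_\nu b|$ depends only on the double coset of $G_\nu$, over $\R$ or $\CC$. Join the loops of $a$ and $b$ whenever this number is positive for some $\nu$. We claim that this graph is connected.

Otherwise colour the loops with two colours, both used, so that no edge joins different colours. Conjugate all factors by a complex matrix, block diagonal for the cables, that makes $B$ upper triangular. Split each exchange of cables into exchanges of single coordinates, and apply Lemma~\ref{lem:deo}. Before and after each exchange of cables, every coordinate has a partner of its own colour. While a cable $a$ passes a cable $b$, each switch strictly lowers the sum of the partners of $a$. So if a switch occurs, some coordinate of $a$ ends with a former partner of $b$, and $a$ and $b$ have the same colour. The switch graph is then disconnected, contrary to Lemma~\ref{lem:deo}.

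\emph{Step 3: deformations.} Let $x_\nu\in P_0$ be such that $\tilde x_\nu=G_\nu x_\nu G_\nu^{-1}\in P_\nu$. Then
\begin{equation*}
\tilde x_nT_n(z_n)\cdots\tilde x_1T_1(z_1)=A\,x_n\cdots x_1 .
\end{equation*}
Block diagonal matrices normalize every $U_\nu$, so the factors $[\tilde x_\nu]$ can be moved to the left. Using also $\cQ U_0=\cQ$, we get
\begin{equation}\label{eq:bend}
[\tilde x_1]^{-1}\cdots[\tilde x_n]^{-1}\;\Pi[B]\;[x_n]\cdots[x_1]\in\cQ .
\end{equation}
We take each $x_\nu$ to be a product of elements $x=(v'_\nu)^{-1}x'v'_\nu$ of two kinds.
\begin{enumerate}[(a)]
\item The matrix $x'$ is an arbitrary invertible matrix on the coordinates $b\cap\sigma_\nu^{-1}a$, and the identity elsewhere. Then $[x]$ is a conjugate of $x'$ supported in the block $b$, and $[\tilde x]$ is one supported in the block $a$.
\item Suppose that $\sigma_\nu$ sends a cable $b=\{i,j\}$ into two different cables, with $\sigma_\nu i<_\nu\sigma_\nu j$. For $x'=T_{ij}(t)$, the matrix $[x]$ is a transvection in the block $b$, and $[\tilde x]=1$. Symmetrically, if $\sigma_\nu^{-1}$ splits a cable $a$, we get a transvection $[\tilde x]$ in the block $a$ with $[x]=1$.
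\end{enumerate}

\emph{Step 4: prescribing the holonomies.} Take a spanning tree of the graph of Step 2, rooted at a thin loop. Introduce one element of kind (a) for each edge of the tree. In \eqref{eq:bend} it enters the holonomies of the two ends of that edge once each, and no other holonomy. We treat the loops other than the root in turn, children before parents.

Suppose that the edge to the parent has $|a\cap\sigma_\nu b|$ equal to the length of the cables of the loop. Then its element can be chosen, uniquely, to give the loop any prescribed invertible holonomy.

Otherwise the loop is thick, $|a\cap\sigma_\nu b|=1$, and the cable of the loop at this edge is split. The element of the edge is a scalar, which we use to prescribe the determinant of the holonomy. We also introduce one element of kind (b), which affects this loop only. Write its transvection as $1+t\,uf^\top$ with $f^\top u=0$. The trace of the holonomy is $\operatorname{tr}H\pm t\,f^\top Hu$, where $H$ is the holonomy for $t=0$, based at the place of insertion. So we can prescribe the trace, provided that $u$ is not an eigenvector of $H$.

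This procedure expresses all parameters as rational functions of the prescribed matrices, determinants and traces. At the data of $\Pi[B]$ itself, all the elements are trivial. The denominators $f^\top Hu$ are then nonzero, because thick holonomies have no real eigenvectors. Hence the procedure succeeds on a nonempty Zariski open set of real data. The holonomy of the root is determined by the condition that the determinant is one.

By (B), the set $\cP$ therefore contains real normal forms whose multipliers converge, cell by cell, to those of $A_*$. Since the latter are distinct, real $\fh^\times$-conjugates of these normal forms converge to $A_*$.
\end{proof}

\begin{lemma}\label{lem:even}
Let $A_*$ be a real normal form with distinct multipliers, none of which is real. If $(D;\mathbf k)$ is not quaternionic, then $A_*\in\cP$.
\end{lemma}
\begin{proof}
All cells have even length, so $D$ and all $k_m$ are even. By Proposition~\ref{pro:quiver}(ii), $(D/2;\mathbf k/2)$ is a Schur root. Its invariants are $q/4$ and $t=r/2$. Apply Lemma~\ref{lem:surf} to it with $R=\R^{2\times2}$. The resulting set $\cQ$ is that of $(D;\mathbf k)$ for cables of length two. The conjugate pairs of multipliers, with the signs $\epsilon_i$, define $t$ nonscalar conjugacy classes in $\mathrm{GL}_2(\R)$ whose determinants have product one. By (B), it suffices to choose $h_i$ in these classes so that $h_1\cdots h_t$ is a product of $\rho$ commutators.

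If $\rho\geq1$, any choice works, because every element of $\SL_2(\R)$ is a commutator in $\mathrm{GL}_2(\R)$ \cite{thompson}. If $t\geq4$, we use the identity
\begin{equation*}
\begin{pmatrix}0&-d_1\\1&\tau_1\end{pmatrix}\begin{pmatrix}\tau_2&\lambda\\-d_2/\lambda&0\end{pmatrix}=\begin{pmatrix}d_1d_2/\lambda&0\\ *&\lambda\end{pmatrix}.
\end{equation*}
It shows that a product of two nonscalar classes contains every matrix with distinct real eigenvalues and the right determinant. By induction the same holds for more than two classes. Dividing our classes into two groups of at least two, we can arrange that $h_1\cdots h_t=1$.

In the remaining case $\rho=0$ and $t\leq3$. Lemma~\ref{lem:surf} and \eqref{eq:rq} give $4(t-2)\geq-q\geq2t-2$. This forces $t=3$ and $q=-4$, which is the quaternionic case.
\end{proof}

\begin{lemma}\label{lem:quat}
If $(D;\mathbf k)$ is quaternionic, then $\cP$ misses a nonempty open subset of $\SL_D(\R)$.
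\end{lemma}
\begin{proof}
Regard $\HH$ as the set of complex $2\times2$ matrices commuting with the antilinear map $J(z_1,z_2)=(-\bar z_2,\bar z_1)$. Extend $J$ to $\CC^D$ pair by pair, so that $J^2=-1$. Apply Lemma~\ref{lem:surf} to the Schur root $(D/2;\mathbf k/2)$, which has three loops, with $R=\HH$ and $h_3=(h_1h_2)^{-1}$. The proofs of Lemma~\ref{lem:sym}, Lemma~\ref{lem:nf}(ii) and (B) hold unchanged for matrices over $\HH$. We get a complex normal form $A$ whose multipliers are the eigenvalues of the $\epsilon_ih_i$, with a factorization $S$ that commutes with $J$.

The norms and real parts of $h_1,h_2$ can be varied freely, and the real part of $h_1h_2$ varies with the angle between their imaginary parts. So the three characteristic polynomials fill an open set of triples of real monic quadratics whose constant terms have product one. Consequently there is a nonempty open set $O$ of real nonresonant normal forms with distinct multipliers, each conjugate under complex $\fh^\times$ to such a matrix $A$.

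Suppose that some $A'\in O$ has a real factorization $S'$. Conjugate it to a factorization of $A$. Since $r+q=2$, Lemma~\ref{lem:hom} provides an invertible $\gamma\in\fh$ with $\gamma S_m\gamma^{-1}=S'_m$ for all $m$. The antilinear involution $J'v=\gamma^{-1}\overline{\gamma v}$ then commutes with all $S_m$. So does $JJ'\in\fh$, which is therefore a scalar $c$ by Lemma~\ref{lem:hom}. But $J=cJ'$ gives $-1=J^2=|c|^2$, a contradiction. By Lemmas~\ref{lem:sym} and \ref{lem:nf}(iii), the matrices equivalent over $\R$ to elements of $O$ form an open set disjoint from $\cP$.
\end{proof}

We can now prove the three theorems.

\begin{proof}[Proof of Theorem \ref{thm:dim}]
The dimension of $\cP$ is the generic rank of the product map, which is the same over $\R$ and $\CC$. Apply Lemmas~\ref{lem:rank} and \ref{lem:generic}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The two conditions are necessary by Theorem~\ref{thm:dim} and Lemma~\ref{lem:quat}. Assume that they hold. Real normal forms with distinct multipliers are dense among all real normal forms, and they lie in $\overline{\cP}$ by Lemmas~\ref{lem:real} and \ref{lem:even}. Lemmas~\ref{lem:sym} and \ref{lem:nf}(iii) give $\overline{\cP}=\SL_D(\R)$.

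If $q=1$, then $r=1$ by \eqref{eq:rq}, and every normal form is nonresonant. By Lemma~\ref{lem:hom}, any two of its factorizations are conjugate by a diagonal matrix that commutes with it. This matrix is scalar, since $\Pi$ is a $D$-cycle. By Lemmas~\ref{lem:sym} and \ref{lem:nf}(iii), the complex product map is generically injective. It is also dominant, hence birational.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equal}]
For $M$ blocks of size $k$, the number $r=\gcd(D,Mk)$ divides $q=D^2-Mk(D-k)$. So the type is never quaternionic. Universality requires $p\geq D^2-1$, that is, $q\leq1$. By Theorems~\ref{thm:dim} and \ref{thm:main}, it remains to show that a type with $q\leq1$ is a Schur root, except when $M=4$ and $D=2k\geq4$.

Two classical operations \cite{bgp} preserve $M$, $q$ and $\eta$. The first replaces $k$ by $D-k$, by passing to annihilators. The second replaces $D$ by $D'=Mk-D$, provided that $D'\geq k$. To see this, write a generic system as the image of the $M$ summands in a quotient $(\CC^k)^M/W$. Its endomorphisms correspond to the block diagonal matrices preserving $W$, and their transposes are those preserving the annihilator of $W$.

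By the first operation we may assume that $2k\leq D$. We have $(D-k)(D'-k)=k^2-q\geq0$, so $D'\geq k$. Equality forces $D'=k=1$, where $\eta=1$. If $k<D'<D$, we apply the second operation and repeat. We thus either find $\eta=1$ or reach a type with $2k\leq D$ and $2D\leq Mk$. For such a type $q\leq0$, with equality only if $M=4$. If $q<0$, Proposition~\ref{pro:quiver}(i) applies.

If $q=0$ and $M=4$, then $q=(D-2k)^2$ shows that the original type has $D=2k$. A generic system then consists of two complementary subspaces and the graphs of $1$ and of a generic $k\times k$ matrix. Its endomorphisms form the commutant of that matrix, so $\eta=k$. This equals one only for $k=1$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Modules without redundant weights}
With five equal blocks, the pairs $(D,k)=(11,3)$, $(29,8)$ and $(76,21)$ have $p=D^2-1$. The corresponding cyclic modules are therefore birational parametrizations of $\SL_D$.

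The two previously known cases of this kind also follow. For $k=1$ we get the $D+1$ factors of \cite{haoshi}. For four shears, as in \cite{bjn}, let $D\geq3$ and $l=\lfloor D/2\rfloor$, and take the sizes $(l,D-l,l,D-l-1)$. In the notation of \cite{vpnets}, the cyclic module is
\begin{equation*}
S^{l+1:D}\,S^{1:l+1}\,S^{l+1:D+1}\,S^{1:l+1},
\end{equation*}
and $p=D^2-1$. To check the Schur condition, let $V_1,V_2$ be the spaces of polynomials in $t$ of degree less than $l$ and $D-l$. In $V_1\oplus V_2$, put $V_3=\{(f,f)\ |\ \deg f<l\}$ and $V_4=\{(f,tf)\ |\ \deg f<D-l-1\}$. An endomorphism is determined by its restriction $\xi$ to $V_2$, which satisfies $\xi(t^j)=t^j\xi(1)$ for $j<D-l$. So it is scalar. In dimensions three and four this module has $8$ and $15$ weights, whereas the linear modules in the experiments of \cite{vpnets} have $18$ and $36$.

\subsection{Three harmonic oscillators}
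The type $(6;2,2,2,2,4)$ is quaternionic. Its cyclic module $S^{3:7}S^{1:3}S^{5:7}S^{3:5}S^{1:3}$ has $40$ weights, while $\dim\SL_6=35$. The type is a Schur root: in $(\CC^2)^3$ take the three summands, the diagonal, and the graph $x_3=F_1x_1+F_2x_2$, where only scalars commute with both $F_1$ and $F_2$.

Here the obstruction can be checked by hand. Suppose that $\operatorname{diag}(C_1,C_2,C_3)\in\cP$, and let $(y_1,y_2,y_3)$ be the state after three factors. The first and last factors give
\begin{equation*}
y_1=x_1+Gx_2+Hx_3,\qquad y_2=C_2x_2+Ex_1,\qquad y_3=C_3x_3+Fx_1
\end{equation*}
for real $2\times2$ matrices $E,F,G,H$. The other three factors require that $y_2-x_2$ be a function of $(y_1,x_3)$, that $y_3-x_3$ be a function of $(y_1,y_2)$, and that $C_1x_1-y_1$ be a function of $(y_2,y_3)$. With $B=1+GE$ and $B'=1+BHF$, these conditions become
\begin{equation*}
C_2=1+EG,\qquad C_3=1+FBH,\qquad B'BC_1=1 .
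\end{equation*}
If all $C_i$ are close to the rotation by $\pi/2$, then $B$, $B'$ and $B'B$ have trace close to $0$ and determinant close to $1$. Conjugate $B$ to a multiple of a rotation, and write $B'=\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$. The two traces force $a+d$ and $b-c$ to be small, which contradicts $4\det B'\leq(a+d)^2+(b-c)^2$. By block Gaussian elimination and Lemma~\ref{lem:sym}, the module misses a whole neighbourhood of the quarter-period flow map of three identical uncoupled oscillators.

\section{Conclusions and future works}\label{sec:con}
The expressivity of a linear module is governed by a system of subspaces. Cyclic placement of the blocks always maximizes the dimension of the represented set, and it is universal for every Schur root outside the quaternionic family. For equal blocks, only the half split needs an extra factor.

Our theorems concern approximation, and the weights may be large near matrices that are not represented exactly. We have not determined how many factors are needed for exact representation, or for weights bounded independently of $D$. We also do not know whether a placement other than the cyclic one can be universal for a quaternionic type.

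\end{document}
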